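# The sample size limit of correlation sharing under arbitrary gene correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to identify differentially expressed genes when strength may be borrowed from correlated genes. The data are Gaussian and the effect sizes are fixed. Nothing is assumed about the correlation of the null genes, either with one another or with the non-null genes.

For a fixed number of non-null genes among $m$, with effects $b$ and nonsingular covariance $V$, the minimax sample size for exact recovery is asymptotic to $\log m/R(b,V)$, where $R$ is given by a log-determinant formula. We also treat $s$ non-null genes, where $s\to\infty$ and $s\le m^\gamma$ for some $\gamma<1$. Suppose these have unit variances, bounded effects of size at least $b_0$, and pairwise correlations in $[\rho_0,\rho_1]\subset[0,1)$. Then the minimax sample size for finding almost all of them under false discovery rate control is asymptotic to
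$$\frac{2\log(m/s)}{\log\{1+b_0^2/\max(1-\rho_0,\rho_1)\}}.$$
One procedure attains both limits without knowing any of the parameters, and it controls the false discovery rate in finite samples. It is a theoretical construction, not a practical algorithm.

## 1 Introduction

Suppose that $m$ genes are measured on $n$ samples, with $n$ much smaller than $m$, and that we want a list of the genes affected by a treatment. The usual practice is to threshold one t-statistic per gene. Tibshirani and Wasserman (2006) argued that this wastes information, because affected genes tend to lie in common pathways and so have correlated residuals. Their *correlation sharing* scores a gene by the largest average of absolute t-statistics over its correlation neighborhoods. In their analysis $n$ exceeds a large multiple of $\log m$, the non-null genes are positively correlated, and the null genes are uncorrelated, or nearly so, with everything.

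Null genes also form pathways, however, and they share unmeasured factors with the non-null genes. When $n$ is of order $\log m$, this structure cannot be estimated consistently. We therefore ask how much any method can gain from the correlation among the non-null genes when the null genes may be correlated in any way. We answer this question, including the leading constant.

As an example, take a large pathway of $s$ non-null genes with unit variances, common effect $b_0$ and common correlation $\rho$. Thresholding t-statistics needs about $2\log(m/s)/\log(1+b_0^2)$ samples when the null genes are independent. There are two ways to do better.

- If many null genes share the pathway's factor, we can estimate the factor and remove it. This leaves noise variance $1-\rho$.
- If the factor is private to the pathway, we can find the pathway and average over it. This leaves noise variance $\rho$.

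We show that, to first order, no correlation matrix is harder than the harder of these two cases. The minimax sample size is obtained by replacing $b_0^2$ with $b_0^2/\max(\rho,1-\rho)$. For $b_0=\rho=1/2$, it falls from $8.96\log(m/s)$ to $4.93\log(m/s)$.

A number of authors have found sharp boundaries under dependence. Hall and Jin (2010), Ji and Jin (2012) and Li and Zhong (2014) exploit a structured matrix that is known or can be estimated. Li and Zhong, whose problem is closest to ours, assume a sparse precision matrix and $\log m$ of order $n^\theta$ with $\theta<1/2$. Gao and Stoev (2020) give the exact recovery boundary for thresholding rules under a broad class of dependent errors. Kotekal and Gao (2021) study global testing under known equicorrelation, and Arias-Castro et al. (2015) study detection of a correlated subset among independent variables. Removal of shared factors is the approach of Leek and Storey (2008) and Fan et al. (2012). We know of no earlier sharp threshold that shows a gain from correlation while leaving the null genes unrestricted.

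Section 2 defines the rate $R$ and states the main results. Section 3 evaluates the rate and treats large pathways. Section 4 constructs the procedure and proves the theorems. Section 5 discusses what remains open.

## 2 The sharing rate

We use the one-sample model. The $m\times n$ matrix $X$ has independent $N(\beta,\Sigma)$ columns, where $\Sigma$ is any covariance matrix with positive diagonal. The non-null genes are $\mathcal P=\{i:\beta_i\ne0\}$, and $s=|\mathcal P|$. For a rule that calls the set $\hat{\mathcal P}$ significant, the *power* is $\mathbb E|\hat{\mathcal P}\cap\mathcal P|/s$. The false discovery rate (FDR) is $\mathbb E\{|\hat{\mathcal P}\setminus\mathcal P|/\max(1,|\hat{\mathcal P}|)\}$.

Let $b\in\mathbb R^K$ have nonzero entries and let $V$ be a positive definite $K\times K$ matrix. Write $V_T$ for a principal submatrix and $V_{T|A}=V_T-V_{TA}V_A^{-1}V_{AT}$ for a conditional covariance.

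A *split* is a collection of $r\ge1$ disjoint nonempty blocks $B_1,\dots,B_r\subset[K]=\{1,\dots,K\}$. Let $T$ be their union and put $A=[K]\setminus T$. For a positive definite matrix $\Gamma$ indexed by $T$, define
$$\Delta_j=\Gamma_{B_j}+b_{B_j}b_{B_j}^\top,\qquad \Delta=\bigoplus_{j=1}^r\Delta_j,\qquad F(\Gamma)=\log\det\Delta-\log\det\Gamma .$$
The *sharing rate* is
$$R(b,V)=\min_{\text{splits}}\ \inf_{0\prec\Gamma\preceq V_{T|A}}\ \frac{F(\Gamma)}{2r}.\tag{1}$$

The formula describes the best way for null genes to imitate the non-null genes in $T$. They share part of the residual, which leaves covariance $\Gamma$. They also form many independent groups with the same second moments as each block $B_j$. For $K=1$ we get the t-test rate $\frac12\log(1+b^2/V)$.

Minima over partitions also define the multivariate mutual information of Chan et al. (2015). Expressions like $F$ occur in Gaussian multiple description coding (Ozarow 1980; Wang and Viswanath 2007).

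Section 4.4 defines a procedure $\hat{\mathcal P}_\alpha$ that uses only $X$ and a level $\alpha$. All limits below are as $m\to\infty$.

**THEOREM 1.** Fix $K$, $b$, $V$ and $\epsilon\in(0,1)$. Consider all $(\beta,\Sigma)$ with exactly $K$ non-null genes which, in some order, have means $b$ and covariance $V$. The other entries of $\Sigma$ are unrestricted.

(a) If $n\ge(1+\epsilon)\log m/R(b,V)$, then $\inf_{\beta,\Sigma}\mathbb P(\hat{\mathcal P}_{1/n}=\mathcal P)\to1$.

(b) If $n\le(1-\epsilon)\log m/R(b,V)$, then $\inf_{\beta,\Sigma}\mathbb P(\hat{\mathcal P}=\mathcal P)\to0$ for every rule $\hat{\mathcal P}$, even one that knows $b$ and $V$.

Part (a) is a case of a result that allows many non-null genes. For this we need:

**Assumption (A1):** $1\le s\le m^\gamma$ for a fixed $\gamma<1$.

Fix $K$, $C$ and $R_0>0$. Call a set $S\subset\mathcal P$ of size $K$ *good* if $R(\beta_S,\Sigma_S)\ge R_0$, and the numbers $|\beta_i|$, $i\in S$, and the eigenvalues of $\Sigma_S$ all lie in $[1/C,C]$. Let $\mathcal G$ be the set of genes that belong to at least $e^{-\sqrt n}s^{K-1}$ good sets.

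**THEOREM 2.** (a) For every $m$, every $n\ge4$ and every $(\beta,\Sigma)$, the FDR of $\hat{\mathcal P}_\alpha$ is at most $\alpha$.

(b) Fix $\epsilon>0$. Assume (A1), $\alpha\ge1/n$, $|\mathcal G|\ge e^{-\sqrt n}s$ and $n\ge(1+\epsilon)\log(m/s)/R_0$. Then $\min_{i\in\mathcal G}\mathbb P(i\in\hat{\mathcal P}_\alpha)\to1$, uniformly over such models.

The original correlation-shared statistic does not attain the limit in Theorem 1 in general. The gene with the largest absolute t-statistic always has a largest shared score. Suppose the non-null genes have unit variances and equal effects $b_0$, and the null genes are independent. A null $|t|$ exceeds $b_0\sqrt n$ with probability $(1+b_0^2)^{-n/2+o(n)}$. Exact recovery by thresholding the shared scores therefore needs $(2-o(1))\log m/\log(1+b_0^2)$ samples, just as the t-test does.

## 3 Residual correlation among the non-null genes

We first collect some properties of the rate.

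**LEMMA 1.**

(a) For any split and any feasible $\Gamma$,
$$F(\Gamma)\ge\sum_j\log(1+x_j),\qquad x_j=b_{B_j}^\top V^{-1}_{B_j|A\cup B_1\cup\dots\cup B_{j-1}}b_{B_j}.$$
In particular, $R(b,V)\ge\min_i\frac12\log(1+b_i^2/V_{ii})>0$.

(b) If $H$ is diagonal and invertible, $c\ge1$ and $0\prec V'\preceq cHVH$, then $R(Hb,V')\ge R(b,V)/c$.

(c) As $t\to0$, $\ 2R(tb,V)/t^2\to\min_{B\neq\emptyset}b_B^\top(V^{-1})_Bb_B$.

(d) Let $V=\sigma^2I+\rho\mathbf 1\mathbf 1^\top$ with $\rho\ge0$. If all $b_i\ge b_0>0$ and $K\ge L^3+L$ for an integer $L\ge1$, then
$$R(b,V)\ge\frac{1-1/L}{2}\log\Big(1+\frac{b_0^2}{\max(\rho,\sigma^2)+\sigma^2/L}\Big).$$

(e) Let $V$ be as in (d). Let the $b_i$ be independent draws from a nondegenerate distribution whose support is compact and has smallest point $b_0>0$. Then $R(b,V)\to\frac12\log(1+b_0^2/\sigma^2)$ almost surely as $K\to\infty$.

**PROOF of Lemma 1.** (a) Put $\Gamma^{(j)}=\Gamma_{B_j|B_1\cup\dots\cup B_{j-1}}$. Then $\det\Gamma=\prod_j\det\Gamma^{(j)}$ and $\Delta_j\succeq\Gamma^{(j)}+b_{B_j}b_{B_j}^\top$. Schur complements are monotone, so $\Gamma^{(j)}$ is at most the conditional covariance in $x_j$. This gives the bound on $F$. By Cauchy–Schwarz, $x_j$ is at least the squared mean of any linear combination of the block divided by its conditional variance. Taking a single gene gives the bound on $R$.

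(b) We have
$$F(\Gamma)=\sum_j\log\big(1+b_{B_j}^\top\Gamma_{B_j}^{-1}b_{B_j}\big)+\log\frac{\prod_j\det\Gamma_{B_j}}{\det\Gamma},\tag{2}$$
and the last term is nonnegative by Fischer's inequality. Hence $F(c\Gamma)\ge F(\Gamma)/c$. Also, $R$ is nonincreasing in $V$ and is unchanged by rescaling genes.

(c) Splits with one block give the upper bound. At a near minimizer, the last term of (2) is $O(t^2)$. Put $\Gamma^0=\bigoplus_j\Gamma_{B_j}$. The matrix $(\Gamma^0)^{-1/2}\Gamma(\Gamma^0)^{-1/2}$ has trace $|T|$ and determinant tending to one, so it tends to $I$. Thus $(1-o(1))\Gamma^0\preceq V_{T|A}$. This implies $(1-o(1))\Gamma_{B_j}\preceq V_{B_j|B_j^c}=\{(V^{-1})_{B_j}\}^{-1}$, and (2) gives the lower bound.

(d) Order the blocks by decreasing size. Say that a block is *late* if its conditioning set in (a) has at least $L$ genes. Predicting one gene by the average of $L$ others shows that a late block has $x_j\ge b_0^2/(\sigma^2+\sigma^2/L)$. Averaging within a block of size at least $L$ gives $x_j\ge b_0^2/(\rho+\sigma^2/L)$.

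If $|A|\ge L$ or $|B_1|\ge L$, one of these bounds applies to every block. Otherwise $r\ge L^2$, and all but at most $L$ blocks are late. Now apply (a).

(e) A single block consisting of the gene with the smallest effect gives the upper bound. For the lower bound, fix $L$ and order the blocks as in (d). If $|A|\ge L$ or $r\ge L^2$, the late blocks give
$$F/r\ge(1-1/L)\log\{1+b_0^2/(\sigma^2+\sigma^2/L)\}.$$

Suppose instead that $|A|<L$ and $r<L^2$. The inverse matrix in $x_1$ is at least $\sigma^{-2}(I-\mathbf 1\mathbf 1^\top/|B_1|)$. For $j\ge2$, subtracting the average of $B_1$ shows that the conditional covariance of $B_j$ is at most $2\sigma^2I$. So
$$\sum_jx_j\ge\frac1{2\sigma^2}\min_c\sum_{i\in T}\min\{b_i^2,(b_i-c)^2\},$$
which tends to infinity uniformly over such splits. Hence $F/r\ge L^{-2}\log(1+\sum_jx_j)\to\infty$. Finally let $L\to\infty$. ∎

Tibshirani and Wasserman assumed a positive lower bound on the correlations among the non-null genes. We keep a condition of this kind and drop all of their conditions on the null genes.

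**Assumption (A2):** For fixed $0<b_0\le b_1$ and $0\le\rho_0\le\rho_1<1$, the non-null genes have unit variances, effects with $b_0\le|\beta_i|\le b_1$, and pairwise correlations in $[\rho_0,\rho_1]$.

**THEOREM 3.** Let $s=s(m)\to\infty$ satisfy (A1), and consider all models with $s$ non-null genes that satisfy (A2). Fix $\epsilon\in(0,1)$ and put
$$n^*=\frac{2\log(m/s)}{\log(1+b_0^2/v)},\qquad v=\max(1-\rho_0,\rho_1).$$

(a) If $n\ge(1+\epsilon)n^*$ and $\alpha\ge1/n$, the power of $\hat{\mathcal P}_\alpha$ tends to one uniformly over the class.

(b) If $n\le(1-\epsilon)n^*$, every rule with FDR at most $\alpha$ throughout the class has power at most $\alpha+o(1)$ at some member of the class.

Thus $\rho_0>0$ guarantees an improvement on the t-test, whatever the null genes do. The guaranteed factor $1/v$ in squared effect size is at most two, however large the pathway.

Variation in the effects removes this cap. By Theorem 1 and Lemma 1(e), the factor for a fixed equicorrelated pathway with random effects approaches $1/(1-\rho)$ as the pathway is made larger. This agrees with the large gain that Tibshirani and Wasserman found heuristically for random effects.

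## 4 Asymptotic analysis

We begin with the lower bounds. We then build a rule for the case where the non-null residuals have a known density and the null genes are arbitrary fixed points. Finally we remove the need for a known density, and with it the independence of the residuals and the null genes.

### 4.1 The lower bounds

**LEMMA 2.** Let $\lambda$ be uniform on a set of size $N\to\infty$. Given $\lambda$, suppose the data have density $L_\lambda$ with respect to a common probability measure. Suppose also that $\log L_\lambda$ is a sum of $n$ independent copies of a fixed variable with mean $I>0$ and finite variance. If $nI\le(1-\epsilon)\log N$, then uniformly over data-dependent sets $\mathcal C$,
$$\mathbb P(\lambda\in\mathcal C,\ |\mathcal C|\le\log N)\to0 .$$

**PROOF of Lemma 2.** By Chebyshev's inequality, $\mathbb P(L_\lambda>N^{1-\epsilon/2})\to0$. On the complement, changing to the common measure and averaging over $\lambda$ bounds the probability by $N^{-\epsilon/2}\log N$. ∎

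**PROOF of Theorem 1(b).** Choose a split and a feasible $\Gamma$ with $F(\Gamma)/(2r)\le(1+\epsilon/2)R(b,V)$. Put $m'=\lfloor m/K\rfloor$ and draw $\lambda$ uniformly from $[m']^r$. We describe one sample.

Let $U\in\mathbb R^K$ be Gaussian with mean $b_A$ on $A$, mean zero on $T$, and covariance $V-(\Gamma\oplus0)$. This matrix is positive semidefinite because $\Gamma\preceq V_{T|A}$. Independently, draw vectors $W_{jl}\in\mathbb R^{B_j}$ for $j\le r$ and $l\le m'$, with
$$(W_{1\lambda_1},\dots,W_{r\lambda_r})\sim N(b_T,\Gamma)$$
and all other $W_{jl}$ independent $N(0,\Delta_j)$. The genes are the entries of $U_A$ and of the vectors $U_{B_j}+W_{jl}$, together with enough independent null genes to make $m$. For each $\lambda$, this model belongs to the class.

Reveal all the $U$'s and $W$'s, and take as common measure the law under which every $W_{jl}$ is independent $N(0,\Delta_j)$. Since $\Delta$ is block diagonal,
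$$\operatorname{tr}(\Delta^{-1}\Gamma)+b_T^\top\Delta^{-1}b_T=|T|.\tag{3}$$
Hence the mean log likelihood ratio per sample is $I=F(\Gamma)/2$. With $N=(m')^r$ we have $nI\le(1-\epsilon/3)\log N$ for large $m$. Recovering $\mathcal P$ would recover $\lambda$, so Lemma 2 gives the result. ∎

**PROOF of Theorem 3(b).** Put $m'=\lfloor m/s\rfloor$ and arrange $sm'$ genes in an $s\times m'$ array. Any remaining genes are independent nulls. The $U$'s below are independent standard normal variables.

- If $v=1-\rho_0$, gene $(k,l)$ is $\sqrt{\rho_0}\,U+W_{kl}$. In each row, independently, one uniformly chosen $W_{kl}$ is $N(b_0,v)$.
- If $v=\rho_1$, gene $(k,l)$ is $W_l+\sqrt{1-\rho_1}\,U_{kl}$. One uniformly chosen $W_l$ is $N(b_0,v)$.

The $W$'s are independent given these choices, and all those not chosen are $N(0,v+b_0^2)$. In both cases (A2) holds and each row contains one non-null gene.

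Apply Lemma 2 to each row, with $N=m'$ and $I=\frac12\log(1+b_0^2/v)$, and put $h=\log m'$. The expected number of true discoveries in rows with at most $h$ calls is $o(s)$. Let $s'$ be the number of true discoveries in the other rows. There are at least $(h-1)s'$ false discoveries and at most $s$ true ones, so the false discovery proportion is at least $(1-1/h)s'/s$. The power, averaged over the hidden choices, is therefore at most $\alpha+o(1)$. ∎

### 4.2 Shortlists

Until Section 4.4 we work with an auxiliary model. Let $E\in\mathbb R^{K\times n}$ have a bounded density $q$ with bounded support. Let $Y\sim N(0,I_n)$ be independent of $E$, and put
$$X=E+bY^\top .$$
Write $X_T$ for the rows in $T$. Let $q_T$ be the density of $E_T$, obtained by integrating $q$, with $q_\emptyset=1$. Then $X_T$ has density $p_T(x)=\mathbb E\,q_T(x-b_TY^\top)$.

A *pool* $D=(D_1,\dots,D_K)$ consists of $K$ finite subsets of $\mathbb R^n$. Put $D_T=\prod_{k\in T}D_k$. For $x\in\mathbb R^{K\times n}$, the pool $D+x$ is formed by adding row $x_k$ to $D_k$ for each $k$.

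Fix $M>0$, and call a pool *small* if each component has at most $M$ points. For $x\in\mathbb R^{T\times n}$ define
$$a_T(x)=\max_{\Pi}\prod_{B\in\Pi}Mp_B(x_B),\qquad h_T(x)=\frac{p_T(x)}{a_T(x)},$$
where the maximum is over partitions $\Pi$ of $T$. We set $0/0=0$ and $a_\emptyset=h_\emptyset=1$.

For nonempty $A\subset T$ we have $a_T(x)\ge Mp_A(x_A)\,a_{T\setminus A}(x_{T\setminus A})$. Integrating over $X_A$ gives, for every fixed $z$,
$$\mathbb E\,h_T(X_A,z)\le h_{T\setminus A}(z)/M.\tag{4}$$
If $a_{T\setminus A}(z)=0$, then $p_{T\setminus A}(z)=0$ and both sides vanish.

A small pool can contain $M^K$ tuples that resemble $X$. The next lemma discards most of them without looking at $Y$. Part (b) ensures that the surviving null tuples lie in a set that does not depend on $X$. We obtain it by subsampling, in the spirit of stability selection (Meinshausen and Bühlmann 2010).

**LEMMA 3.** For each nonempty $T\subset[K]$ and $\delta\in(0,1]$, there are sets $L_T(D),L_T^+(D)\subset D_T$ that depend on $D$ only through its components in $T$. For every fixed small pool $N$ they satisfy:

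(a) $\sum_{z\in L_T^+(N)}h_T(z)\le C_K\delta^{-|T|}$, where $C_K$ depends only on $K$;

(b) $L_T(N+x)\cap N_T\subset L_T^+(N)$ for every $x$;

(c) $\mathbb P\{X_T\in L_T(N+X)\}\ge1-\delta$.

**PROOF of Lemma 3.** We use induction on $|T|$. Let $k=\min T$ and $\delta'=2^{-K}\delta$. For the nonempty sets $B\subset T\setminus\{k\}$, take the lists already constructed at level $\delta'$. Let $c'\ge1$ bound their sums in (a), with $c'=1$ if $|T|=1$. Put $c=2^{K-1}c'/\delta'$.

Call $x\in D_T$ *admissible* if $x_B\in L_B(D)$ for all these $B$. For $u\in D_k$, let $d(u)$ be the sum of $h_T(x)$ over admissible $x$ with $x_k=u$. Let $G(D)$ consist of the admissible $x$ with $d(x_k)\le c/M$. For a small pool, clearly
$$\sum_{x\in G(D)}h_T(x)\le c.\tag{5}$$

Now take $D=N+X$. An admissible tuple through $X_k$ has the form $(X_A,z)$, with $k\in A$ and $z\in N_{T\setminus A}$. If $A\ne T$, the induction hypothesis (b) puts $z$ in the nonrandom set $L^+_{T\setminus A}(N)$. By (4), $\mathbb E\,d(X_k)\le2^{K-1}c'/M$. Markov's inequality and the induction hypothesis (c) then give
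$$\mathbb P\{X_T\notin G(N+X)\}\le2^{K-1}\delta'=\delta/2.\tag{6}$$

Put $\theta=1/(4K)$. For $x\in D_T$, form a random pool by keeping the rows of $x$, and keeping each other point of $D$ independently with probability $\theta$. Let $f(x;D)$ be the probability that $x$ belongs to $G$ of this pool. Define
$$L_T(D)=\{x:f(x;D)\ge1/2\},\qquad L_T^+(D)=\{x:f(x;D)\ge1/4\}.$$

Let $N'$ keep every point of $N$ independently with probability $\theta$. Taking expectations in (5) for $N'$ gives $\theta^{|T|}\sum_zf(z;N)h_T(z)\le c$. So the sum in (a) is at most $4\theta^{-K}c$, which has the required order.

The probability that any of the $K$ added points is kept is at most $1/4$. Hence $f(z;N+x)\le f(z;N)+1/4$ for $z\in N_T$, which proves (b).

Applying (6) to $N'$ gives $\mathbb E\{1-f(X_T;N+X)\}\le\delta/2$. Markov's inequality proves (c). ∎

### 4.3 The oracle rule

Take $\delta=n^{-3}$. The *oracle rule* $\mathcal R(D,y)$ returns every $x\in D_{[K]}$ such that, for each nonempty $T\subset[K]$ with complement $A$,
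$$x_T\in L_T(D)\quad\text{and}\quad q(x-by^\top)>q_A(x_A-b_Ay^\top)\,a_T(x_T).\tag{7}$$
We say that the rule *succeeds on $N$* if $\mathcal R(N+X,Y)$ contains $X$ and has at most $n^{3K+3}$ members. Let
$$\mathcal E(V)=\{e\in\mathbb R^{K\times n}:ee^\top\preceq nV\}.$$

**LEMMA 4.** Fix $K$ and $C$. Suppose that $|b|\le C$, that $C^{-1}I\preceq V\preceq CI$, and that $\log M\le n\{R(b,V)-1/C\}$. Let $q$ be any density supported on $\mathcal E(V)$ with $q\le e^{Cn}$. Then on every fixed small pool the oracle rule succeeds with probability $1-O(n^{-3})$. The implied constant depends only on $K$ and $C$.

The density $q$ need not be Gaussian or a product over samples. To handle this we use a form of the Brascamp–Lieb inequality due to Chen et al. (2015, Theorem 1(i)). Suppose that $\xi_1,\dots,\xi_d$ are centered, jointly Gaussian vectors whose joint covariance is at most $p\bigoplus_i\operatorname{Cov}(\xi_i)$. Then for nonnegative measurable $f_i$,
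$$\mathbb E\prod_if_i(\xi_i)\le\prod_i\{\mathbb E f_i(\xi_i)^p\}^{1/p}.\tag{8}$$

**PROOF of Lemma 4.** *Step 1: the size of the list.* Any member other than $X$ has the form $(X_A,z)$, with $T=A^c$ nonempty and $z\in N_T$. By Lemma 3(b), $z\in L_T^+(N)$. For fixed $z$,
$$\mathbb E\,\frac{q(E_A,\,z-b_TY^\top)}{q_A(E_A)}\le p_T(z).$$
So, by Markov's inequality, $(X_A,z)$ satisfies the inequality in (7) for this $T$ with probability at most $h_T(z)$. Lemma 3(a) gives $\mathbb E|\mathcal R|=O(n^{3K})$. Hence the list is too long with probability $O(n^{-3})$.

By Lemma 3(c), it remains to prove the following for each split. With probability $1-O(n^{-3})$,
$$\prod_{j=1}^rMp_{B_j}(X_{B_j})<q(E)/q_A(E_A).\tag{9}$$

*Step 2: a Gaussian reference.* Fix a small $\zeta>0$. Let $\Gamma$ minimize $F(\Gamma)-\zeta\log\det\Gamma$ over $0\prec\Gamma\preceq V_{T|A}$. Since $F\ge0$, a minimizer exists, and its eigenvalues are bounded below in terms of $\zeta$, $K$ and $C$.

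The gradient at $\Gamma$ is $-\Lambda$, where $\Lambda=(1+\zeta)\Gamma^{-1}-\Delta^{-1}$. The feasible set is convex, so
$$\operatorname{tr}(\Lambda\Gamma')\le\operatorname{tr}(\Lambda\Gamma)\quad\text{whenever }0\preceq\Gamma'\preceq V_{T|A}.\tag{10}$$
Taking $\Gamma'=\Gamma-uu^\top$ with small $u$ shows that $\Lambda\succeq0$. Equivalently, $\Gamma\preceq(1+\zeta)\Delta$.

*Step 3: the Brascamp–Lieb bound.* Condition on $E_A$, and put
$$E'=E_T-V_{TA}V_A^{-1}E_A,\qquad X'=E'+b_TY^\top .$$
Then $E'E'^\top\preceq nV_{T|A}$. The conditional density $q'$ of $E'$ satisfies $q'(E')=q(E)/q_A(E_A)$. Let $f_j$ be the translate of $p_{B_j}$ for which $f_j(X'_{B_j})=p_{B_j}(X_{B_j})$.

Let $\phi$ and $\phi_j$ be the densities of matrices with $n$ independent columns distributed as $N(0,\Gamma)$ and $N(0,\Delta_j)$, respectively. Define
$$J=\lceil\sqrt n\,\rceil,\qquad p=(1+\zeta)J+1,\qquad g_j=f_j/\phi_j,\qquad u_j(e)=\mathbb E\,g_j(e_{B_j}+b_{B_j}Y^\top)^{1/p}.$$

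Draw $U$ from $\phi$, and draw independent standard normal vectors $Y_{jl}\in\mathbb R^n$ for $j\le r$ and $l\le J$. Each matrix $\xi_{jl}=U_{B_j}+b_{B_j}Y_{jl}^\top$ has density $\phi_j$. Column by column, their joint covariance is
$$\mathbf 1\mathbf 1^\top\otimes\Gamma+I_J\otimes\bigoplus_jb_{B_j}b_{B_j}^\top\ \preceq\ I_J\otimes(J\Gamma+\Delta)\ \preceq\ p\,I_J\otimes\Delta .$$
Apply (8) to the functions $g_j^{1/p}$. Since $\int g_j\phi_j=1$, we get
$$\int\phi\prod_ju_j^J\le1 .$$

By Markov's inequality, each of the following holds with probability at least $1-n^{-3}$:
$$\prod_ju_j(E')^J\le n^3\,\frac{q'(E')}{\phi(E')},\qquad\qquad g_j(X'_{B_j})^{1/p}\le n^3u_j(E').$$
Put $\kappa=p/J=1+\zeta+1/J$. Combining these bounds gives
$$\sum_j\log p_{B_j}(X_{B_j})\le\kappa\log q'(E')+\Big\{\sum_j\log\phi_j(X'_{B_j})-\kappa\log\phi(E')\Big\}+O(\sqrt n\log n).\tag{11}$$

*Step 4: evaluating the bound.* Below, $C'$ depends on $K$ and $C$ but not on $\zeta$. The term in braces equals
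$$-\frac n2F(\Gamma)+\frac{(\kappa-1)n}2\log\det(2\pi\Gamma)+\frac12\big\{\kappa\operatorname{tr}(\Gamma^{-1}E'E'^\top)-\operatorname{tr}(\Delta^{-1}X'X'^\top)\big\}.$$
With probability $1-O(n^{-3})$, we have $|Y|^2=n+o(n)$ and $|E'Y|=o(n)$. The difference of traces is then
$$\operatorname{tr}(\Lambda E'E'^\top)-n\,b_T^\top\Delta^{-1}b_T+o(n).$$
By (10) and (3), this is at most $\zeta n|T|+o(n)$. So the term in braces in (11) is at most $-nF(\Gamma)/2+C'\zeta n+o(n)$.

The support of $E_A$ lies in a ball of radius $\sqrt{nKC}$, whose volume is at most $e^{C'n}$. Hence $q_A(E_A)\ge n^{-3}e^{-C'n}$ with probability at least $1-n^{-3}$. On this event $\log q'(E')\le C'n$, after enlarging $C'$.

Since $F(\Gamma)\ge2rR(b,V)$, inequality (11) now gives
$$\sum_j\log\{Mp_{B_j}(X_{B_j})\}-\log q'(E')\le-rn/C+C'\zeta n+o(n).$$
For $\zeta$ small enough and $n$ large, the right side is negative. This proves (9). ∎

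### 4.4 From the oracle to a procedure

In our problem the residual $E$ can depend on the null genes, so Lemma 4 does not apply directly. We use successive pools of null genes as controls. At each stage we retain only the residuals that all earlier rules would have missed. The idea is related to boosting (Freund and Schapire 1997).

Given pools $N^1,\dots,N^n$, put $\mathcal E_1=\mathcal E(V)$. Let $\mathcal R_t$ be the oracle rule for the uniform density on $\mathcal E_t$. If $\mathcal E_t$ has volume zero, let $\mathcal R_t$ return nothing. Define
$$\mathcal E_{t+1}=\big\{e\in\mathcal E_t:\ \mathbb P_Y(\mathcal R_t\text{ fails on }N^t\text{ when }X=e+bY^\top)>n^{-2}\big\}.$$
Note that $\mathcal R_t$ depends on the pools only through $N^1,\dots,N^{t-1}$.

By the *shell law* we mean $N(0,I_n)$ conditioned on $\big||Y|-\sqrt n\big|\le1/n$. The conditioning event has probability of order $1/n$.

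**LEMMA 5.** Let $b$, $V$ and $M$ be as in Lemma 4. Let $N^1,\dots,N^n$ be random small pools, and suppose that $E$ has a conditional density given them that is at most $e^{Cn}$. Let $Y$ be independent of $E$ and the pools, and have the shell law. Put $X=E+bY^\top$. Then
$$\mathbb P(\mathcal R_t\text{ succeeds on }N^t\text{ for some }t\le n)\ge1-\mathbb P\{E\notin\mathcal E(V)\}-O(1/n).$$

**PROOF of Lemma 5.** Fix the pools. Whenever $\operatorname{vol}(\mathcal E_t)\ge e^{-2Cn}$, Lemma 4 applies with $2C$ in place of $C$. Markov's inequality then gives
$$\operatorname{vol}(\mathcal E_{t+1})\le O(1/n)\operatorname{vol}(\mathcal E_t).$$
Since $\operatorname{vol}(\mathcal E_1)\le e^{O(n)}$, it follows that $\operatorname{vol}(\mathcal E_{n+1})\le e^{-2Cn}$ for large $n$. Therefore $\mathbb P(E\in\mathcal E_{n+1})\le e^{-Cn}$.

If $E\in\mathcal E_1\setminus\mathcal E_{n+1}$, then $E\in\mathcal E_t\setminus\mathcal E_{t+1}$ for some $t$ that does not depend on $Y$. For this $t$, the failure probability is at most $n^{-2}$ under $N(0,I_n)$. It is therefore $O(1/n)$ under the shell law. ∎

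We now return to the data matrix and define the procedure. Set aside $\lceil n^{3/4}\rceil$ samples for testing, and use the other $\nu$ samples for screening. The constructions above are applied with $\nu$ in place of $n$. One *run* on the screening matrix $X$ is as follows.

1. Draw an integer $K\geq1$, a rational positive definite $K\times K$ matrix $V$, and a rational $\eta>0$. Use a fixed distribution that gives positive mass to every such triple.
2. Draw $b\in\nu^{-1}\mathbb Z^K\cap[-\nu,\nu]^K$, $u\in\{0,\dots,\lceil\log_2m\rceil\}$ and $t\in[\nu]$ uniformly. Put $M=m2^{-u}$.
3. Draw $Y$ from the shell law and take an orthogonal matrix $O=O(Y)$ with $\mathbf 1^\top O=\sqrt\nu\,Y^\top/|Y|$. Form $\tilde X=XO+\sqrt\eta\,W$, where $W$ has independent standard normal entries.
4. Form pools $D^1,\dots,D^\nu$ from the rows of $\tilde X$. Each gene independently goes to one of the $\nu K$ components, with probability $2^{-u}/(2\nu K)$ for each, and is otherwise discarded.
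5. Build $\mathcal R_t$ from $D^1,\dots,D^{t-1}$. If $\mathcal R_t(D^t,Y)$ is nonempty, output a uniformly chosen gene from a uniformly chosen member.

Step 3 uses the invariance behind rotation tests (Langsrud 2005), and step 4 is a form of color-coding (Alon et al. 1995).

Let $w_i$ be the probability, given the screening data, that a run outputs gene $i$. Then $\sum_iw_i\le1$. Let $P_i$ be the two-sided t-test p-value from the testing samples, and put $H_m=\sum_{k\le m}1/k$. Define
$$\hat k=\max\big\{k\ge0:\ \#\{i:P_i\le\alpha kw_i/H_m\}\ge k\big\},\qquad \hat{\mathcal P}_\alpha=\{i:P_i\le\alpha\hat kw_i/H_m\}.$$
This last stage is a weighted version of the rule of Benjamini and Yekutieli (2001); see Blanchard and Roquain (2008). The division into screening and testing follows Wasserman and Roeder (2009).

**PROOF of Theorem 2.** (a) The false discovery proportion is at most
$$\sum_{i\notin\mathcal P}\sum_{k=1}^m\frac1k\,I\{\alpha(k-1)w_i/H_m<P_i\le\alpha kw_i/H_m\}.$$
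Each null $P_i$ is uniform and independent of the weights. So the expectation is at most $\alpha$.

(b) Note that $\nu\sim n$, and that $\log m=O(n)$ by (A1). All estimates below are uniform over models and good sets.

*Choice of parameters.* Fix a good set $S$ and an ordering of it. Take a rational $\eta\le\epsilon/(8C)$. Take a rational $V$ with
$$\Sigma_S+2\eta I\preceq V\preceq\Sigma_S+3\eta I .$$
By compactness, a fixed finite collection of matrices $V$ suffices for all good sets. Let $b$ be a grid point nearest to $\beta_S$, and choose $u$ with $s\le2^u<2s$. A run draws these values of $K,V,\eta,b,u$ with probability at least $n^{-O(1)}$.

We have $b=H\beta_S$ for a diagonal $H$ tending to $I$. For large $n$, Lemma 1(b) gives $R(b,V)\ge R_0/(1+\epsilon/2)$. Also $\log M\le\log(m/s)\le nR_0/(1+\epsilon)$. So the conditions on $b$, $V$ and $M$ in Lemma 4 hold, with a suitable constant.

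*Success on a null pool.* Let $N^t$ consist of the null genes in $D^t$. The expected number of genes kept is $M/2$, and $M\to\infty$. Hence all these pools are small with probability tending to one. This event depends only on the allocation in step 4, and we may condition on it.

Write $X=\beta\mathbf 1^\top+Z$. The matrix $ZO$ has the same law as $Z$ and is independent of $Y$. Put $E=(ZO+\sqrt\eta\,W)_S$. Then $E$ and the pools $N^t$ are jointly independent of $Y$. The conditional density of $E$ given the pools is at most $(2\pi\eta)^{-K\nu/2}$. Since $EE^\top/\nu-\Sigma_S-\eta I\to0$ in probability, $\mathbb P\{E\in\mathcal E(V)\}\to1$.

The difference between $\tilde X_S$ and $E+bY^\top$ is $(\sqrt\nu\,\beta_S/|Y|-b)Y^\top$, which has Frobenius norm $O(\nu^{-1/2})$. Because of the independent noise $\sqrt\eta\,W_S$, this shift changes the joint law with $Y$ and the pools by $o(1)$ in total variation.

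Build the rules $\mathcal R_t$ from the null pools. Let $\Omega_S$ be the event that, for some $\tau$, the list $\mathcal R_\tau(N^\tau+\tilde X_S,Y)$ contains $\tilde X_S$ and has at most $\nu^{3K+3}$ members. By Lemma 5, $\mathbb P(\Omega_S)\to1$. Let $\pi_S$ be the conditional probability of $\Omega_S$ given the screening data, with the parameters chosen above. Then $\mathbb E\pi_S\to1$.

*The weights.* The event $\Omega_S$, and the first successful $\tau$, do not depend on $t$ or on the allocation of the non-null genes. Suppose that $\Omega_S$ occurs. Consider the event that $t=\tau$, that the genes of $S$ go in order to the $K$ components of pool $\tau$, and that all other non-null genes are discarded. Its probability is at least
$$\nu^{-1}(4\nu Ks)^{-K}\{1-1/(2s)\}^s\ \ge\ \tfrac12\nu^{-1}(4\nu Ks)^{-K}.$$
On this event, the run outputs any given gene of $S$ with probability at least $1/(K\nu^{3K+3})$. The events for different sets $S$ are disjoint, so
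$$w_i\ge n^{-O(1)}s^{-K}\sum_{\text{good }S\ni i}\pi_S .$$
For $i\in\mathcal G$, Markov's inequality shows that the average of these $\pi_S$ exceeds $1/2$ with probability tending to one. In that case $w_i\ge e^{-2\sqrt n}/s$ for large $n$.

*The test.* For $i\in\mathcal G$, the standardized effect is bounded away from zero. So, for some $c>0$, we have $P_i\le\exp(-cn^{3/4})$ with probability tending to one. By Markov's inequality again, with probability tending to one, the bounds on both $w_i$ and $P_i$ hold for at least $k=\lceil|\mathcal G|/2\rceil$ genes of $\mathcal G$. For each such gene and large $n$,
$$\alpha kw_i/H_m\ge e^{-4\sqrt n}\ge P_i .$$
Hence $\hat k\ge k$, and every gene that satisfies both bounds is called significant. ∎

### 4.5 The upper bounds

**PROOF of Theorem 1(a).** Apply Theorem 2 with $R_0=R(b,V)$ and $s=K$. The set $\mathcal P$ is good and $\mathcal G=\mathcal P$ for large $n$, so all $K$ genes are called with probability tending to one. Any false call makes the false discovery proportion at least $1/(K+1)$. This has probability at most $(K+1)/n$. ∎

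**PROOF of Theorem 3(a).** Fix a large integer $L$ and a small $\eta>0$, and put $K=L^3+L$. Divide $[\rho_0,\rho_1]$ into finitely many intervals of length at most $\eta/K$. Call a set $S$ of $K$ non-null genes *homogeneous* if its effects have the same sign and its correlations all lie in one interval. For such a set and any $\rho$ in that interval,
$$(1-\rho_1-\eta)I\preceq\Sigma_S\preceq(1-\rho+\eta)I+\rho\mathbf 1\mathbf 1^\top .$$
By Lemma 1(b) and (d), we can choose $L$, $\eta$ and $C$ so that every homogeneous set is good with
$$R_0=\frac{\log(1+b_0^2/v)}{2+\epsilon}.$$
The sample size condition of Theorem 2 then holds with a smaller $\epsilon$.

By Ramsey's theorem there is a constant $K'$ such that any $K'$ non-null genes contain a homogeneous set. By double counting, any $x\ge K'$ non-null genes contain at least $\binom xK/\binom{K'}K$ homogeneous sets. Apply this to $\mathcal P\setminus\mathcal G$. If its size $x$ is at least $K'$, then
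$$\binom xK\Big/\binom{K'}K\le x\,e^{-\sqrt n}s^{K-1}.$$
Hence $x=o(s)$, and Theorem 2(b) completes the proof. ∎

## 5 Other issues

The procedure involves integrals over $\mathbb R^{K\nu}$ and searches over tuples of genes, and the factors that we treat as negligible are large at realistic sample sizes. It shows that the limit can be attained. Finding a fast method that attains it is open. Such a method need not learn the correlation among the null genes consistently, since ours does not.

Theorem 1 concerns finding all $K$ non-null genes. For one specified gene, Theorem 2 gives a sufficient condition, and we have not shown that it is necessary.

Our theorems keep the effects fixed as $m$ grows, and Lemma 1(c) describes only the limiting constant for small effects. Effects that shrink with $m$ would need a more careful treatment of the error terms in Lemma 4. Non-Gaussian samples would need a substitute for the rotation in step 3.
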